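# A short proof of the risk bound for double fused Lasso regularized matrix regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Kong and Su introduced a double fused Lasso estimator for regression on a matrix and a vector of predictors. Their main statistical theorem is a finite-sample risk bound, together with consistency in diverging dimension. We prove this theorem in under a page, with the original constants and a smaller failure probability. The proof uses one orthogonal projection and one Gaussian integral. It needs no localization, covering argument, convex analysis or quoted concentration inequality. We also show by examples that the Q-linear rate theorem and the logistic risk bound of the same paper do not hold as stated.

**MSC2020 subject classifications:** Primary 62J05, 62F12; secondary 90C25.

**Keywords and phrases:** Fused Lasso, matrix regression, nuclear norm, risk bound, sub-Gaussian errors.

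## 1. Introduction

A longitudinal study often records a table of repeated measurements for each subject, along with a few characteristics that do not change. Zhou and Li [11] related such data to a response through the model

$$y_i=\langle X_i,B^*\rangle+\langle z_i,\gamma^*\rangle+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $X_i,B^*\in\mathbb R^{m\times q}$ and $z_i,\gamma^*\in\mathbb R^p$. Li, Kong and Su [6] fitted (1.1) by combining the nuclear norm with the fused Lasso [10]. Their double fused Lasso regularized matrix regression (DFMR) estimator $(\hat B,\hat\gamma)$ minimizes

$$F(B,\gamma)=\frac12\sum_{i=1}^n\big(y_i-\langle X_i,B\rangle-\langle z_i,\gamma\rangle\big)^2+J(B,\gamma), \tag{1.2}$$

where, for nonnegative tuning parameters,

$$J(B,\gamma)=\lambda_1\|B\|_*+\lambda_2\|C\operatorname{vec}(B)\|_1+\lambda_3\|\gamma\|_1+\lambda_4\|A_p\gamma\|_1 .$$

Here $A_p\gamma=(\gamma_2-\gamma_1,\dots,\gamma_p-\gamma_{p-1})^T$ and $C=I_q\otimes A_m$.

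The main statistical result on this estimator is the risk bound and consistency theorem [6, Theorem 3.1]. To our knowledge, the original proof is the only published one. Lin, Zeng and Zhang [7] later obtained consistency and a limit law for nuclear norm and $L_1$ penalties, but their results are asymptotic and keep the dimension fixed. The closest general tools are the optimality inequality for convex penalized least squares in [1, Lemma 1] and the tail bound for quadratic forms of Hsu, Kakade and Zhang [4], who applied it to ordinary least squares.

We give a direct proof of the whole theorem, built from known ideas. Projecting the noise onto the column space of the design is classical; see [8]. Linearizing a squared norm with an auxiliary Gaussian vector is the device used in [4]. Bounding a moment generating function by Taylor's formula and Young's inequality is also standard; see [9], and [5] for optimal constants in bounds of this type. Our contribution is to fit these steps to the hypotheses of [6], so that the stated constants follow with no further machinery.

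Section 2 states the theorem and compares the arguments. Section 3 explains why the other two theorems argued at length in [6] cannot be proved as stated. Section 4 concludes. The main proof is in Appendix A.1 and does not depend on Section 3.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of nonzero entries. For matrices, $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ are the Frobenius, spectral and nuclear norms. The matrices $\mathbb X$ and $\mathbb Z$ have rows $\operatorname{vec}(X_i)^T$ and $z_i^T$. The full design $W=(\mathbb X,\mathbb Z)$ has $d=mq+p$ columns. The vectors $y$ and $\varepsilon$ collect the responses and the errors.

## 2. Consistency

### 2.1. DFMR

We use the four conditions of [6]. As in the proof given there, the design is fixed and the errors are independent. A random design independent of the errors is handled by conditioning.

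**Condition 1.** The spectrum of $n^{-1}\mathbb X^T\mathbb X$ lies in $[\underline C_X,\overline C_X]$, where $\underline C_X>0$.

**Condition 2.** The spectrum of $n^{-1}\mathbb Z^T\mathbb Z$ lies in $[\underline C_Z,\overline C_Z]$, where $\underline C_Z>0$.

**Condition 3.** For each $i$, $\mathbb E\varepsilon_i=0$ and $k^2\big(\mathbb E e^{\varepsilon_i^2/k^2}-1\big)\le\sigma_0^2$.

**Condition 4.** With $r^*=\operatorname{rank}(B^*)$, $s_1^*=\|C\operatorname{vec}(B^*)\|_0$, $s_2^*=\|\gamma^*\|_0$ and $s_3^*=\|A_p\gamma^*\|_0$, each of the four terms of

$$\Lambda=\lambda_1r^*\|B^*\|_2+\lambda_2s_1^*\|C\operatorname{vec}(B^*)\|_\infty+\lambda_3s_2^*\|\gamma^*\|_\infty+\lambda_4s_3^*\|A_p\gamma^*\|_\infty$$

is at most $\sqrt n$.

The constants in Conditions 1–3 do not depend on $n$. Put $c=\min\{\underline C_X,\underline C_Z\}$ and $\nu=k^2+\sigma_0^2$.

**Theorem 2.1.** *Let Conditions 1–4 be satisfied, together with*

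$$\Big\|\frac1n\sum_{i=1}^n z_i\otimes X_i\Big\|_F\le\frac c2. \tag{2.1}$$

*For every $t\ge0$, with probability at least $1-e^{-d/7-t/2}$,*

$$\|\hat B-B^*\|_F^2+\|\hat\gamma-\gamma^*\|^2\le\frac{16\nu(d+t)+8\Lambda}{nc}. \tag{2.2}$$

*In particular, with probability at least $1-e^{-(mq+p)/7}$,*

$$\|\hat B-B^*\|_F^2+\|\hat\gamma-\gamma^*\|^2\le16(k^2+\sigma_0^2)\frac{\overline C_Xmq+\overline C_Zp}{nc^2}+\frac{8\Lambda}{nc}. \tag{2.3}$$

*If $\max\{mq,p\}/n\to0$, the left-hand side tends to zero in probability.*

Inequality (2.3) is exactly the bound of [6, Theorem 3.1]. It is asserted there with probability at least

$$1-e^{-n\sigma_0^2/k^2}-c_1e^{-c_2mq}-c_3e^{-c_4p}$$

for unspecified positive constants. Theorem 2.1 contains that statement, with $c_1=c_3=1$ and $c_2=c_4=1/7$. The sharper bound (2.2) does not involve $\overline C_X$ or $\overline C_Z$.

### 2.2. Comparison with earlier arguments

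The proof in [6] has two stages. A tail bound for $\sum_i\varepsilon_i^2$ first confines the estimator to a ball. Two suprema over that ball are then estimated, one for each type of predictor. The estimates (A.21)–(A.22) of [6] pass from a single direction to a supremum without an argument for uniformity. We replace both stages by one deterministic inequality, (A.3), whose right-hand side depends on the noise only through the length of its projection.

A second route combines three general results: the convex optimality inequality in [1], the moment generating function bound in [2, Chapter 14], and the theorem of [4]. Written out, it involves subgradient calculus, a moment expansion, a spectral decomposition and an optimization of the Chernoff parameter.

Our proof needs none of these four steps. The single line (A.1) gives the variance proxy $\nu$, where the bound in [2] gives $4\nu$. With this factor saved, the bare comparison $F(\hat B,\hat\gamma)\le F(B^*,\gamma^*)$ and one fixed exponential moment produce the constants 16 and 8.

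## 3. Two companion statements

### 3.1. The sGS-ADMM algorithm

In [6], the estimator is computed by a symmetric Gauss–Seidel version of the alternating direction method of multipliers (sGS-ADMM). Let $P^*$ be the Fenchel conjugate of $P(\gamma)=\lambda_3\|\gamma\|_1+\lambda_4\|A_p\gamma\|_1$, and put

$$r_1=\mathbb X^Tu+C^Tv-\operatorname{vec}(D),\qquad r_2=\mathbb Z^Tu-w,\qquad r_3=v+t.$$

Take the penalty parameter and the step length equal to 1, as [6] permits. An iteration minimizes

$$\frac12\|u\|^2-\langle u,y\rangle+P^*(w)+\sum_{l=1}^3\Big(\frac12\|r_l\|^2-\langle x_l,r_l\rangle\Big),$$

subject to $\|D\|_2\le\lambda_1$ and $\|t\|_\infty\le\lambda_2$, successively over $u$, $v$, $(D,w,t)$, $v$ and $u$. It then replaces each $x_l$ by $x_l-r_l$.

Let $\theta^j$ collect all variables after $j$ iterations, and let $\bar\Omega$ be the set of Karush–Kuhn–Tucker (KKT) points. For a certain positive definite $\mathcal M$, [6, Theorem 2.2] asserts that some $\mu\in(0,1)$ satisfies

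$$\operatorname{dist}_{\mathcal M}^2(\theta^{j+1},\bar\Omega)\le\mu\operatorname{dist}_{\mathcal M}^2(\theta^j,\bar\Omega)\qquad\text{for all }j\ge1. \tag{3.1}$$

**Proposition 3.1.** *There are data and positive tuning parameters such that, for every positive definite $\mathcal M$, some initial point generates a sequence satisfying (3.1) for no $\mu<1$.*

The example uses the mechanism found by Zhou and So [12]: error bounds for nuclear norm problems can fail without strict complementarity. The general linear rate theorem of [3] assumes an error bound. Proposition 3.1 does not affect global convergence of the algorithm.

### 3.2. Logistic regression

For the logistic loss with penalty $J$, [6, Theorem 3.2] imposes Conditions 1, 2, 4 and (2.1), with the $i$th term of every sum over observations weighted by $K_i=\operatorname{Var}(y_i\mid X_i,z_i)$. The predictors are i.i.d. and centered. They satisfy the moment bound of Condition 3, with $k$ the larger of their squared sub-Gaussian norms. The asserted conclusion is

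$$\|\hat B-B^*\|_F^2+\|\hat\gamma-\gamma^*\|^2\le\frac{16k^2d}{nc^2}+\frac{4\Lambda}{nc} \tag{3.2}$$

with probability at least $1-c_1e^{-c_2mq}-c_3e^{-c_4p}$.

**Proposition 3.2.** *For all $m,q,p$ and $\eta>0$, there is a model in which these hypotheses hold with probability at least $1-\eta$, while (3.2) holds with probability at most $\eta$.*

Thus no absolute constants $c_1,\dots,c_4$ make the assertion true. The cause is that the first term of (3.2) is unchanged when the predictors are rescaled, whereas the estimation error is not. The example concerns the finite-sample bound and does not contradict consistency.

## 4. Concluding remarks

The proof of Theorem 2.1 uses only two properties of the penalty: $J\ge0$ and $J(B^*,\gamma^*)\le\Lambda$. It therefore applies to any penalty with these properties, convex or not. It also covers every approximate solution whose objective value is at most $F(B^*,\gamma^*)$. The order $d/n$ of the first term in (2.2) is that of ordinary least squares. A bound reflecting the benefit of low rank or sparsity would be a different theorem.

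## Appendix A: Proofs

### A.1. The risk bound

**Lemma A.1.** *Under Condition 3, every fixed orthogonal projection $H$ of rank $d$ satisfies $\mathbb E e^{\|H\varepsilon\|^2/(4\nu)}\le2^{d/2}$.*

*Proof.* We use three scalar inequalities:

$$e^x\le1+x+\frac{x^2}2e^{|x|},\qquad |\alpha\varepsilon_i|\le\frac{k^2\alpha^2}2+\frac{\varepsilon_i^2}{2k^2},\qquad se^{s/2}\le e^s-1\quad(s\ge0).$$

The first follows from Taylor's formula, and the last says $s/2\le\sinh(s/2)$. With $x=\alpha\varepsilon_i$ and $s=\varepsilon_i^2/k^2$, they give, for every real $\alpha$,

$$\mathbb Ee^{\alpha\varepsilon_i}\le1+\frac{\alpha^2}2e^{k^2\alpha^2/2}\,\mathbb E\big[\varepsilon_i^2e^{\varepsilon_i^2/(2k^2)}\big]\le\Big(1+\frac{\sigma_0^2\alpha^2}2\Big)e^{k^2\alpha^2/2}\le e^{\nu\alpha^2/2}. \tag{A.1}$$

Let $g\sim N(0,I_n)$ be independent of $\varepsilon$, so that $\mathbb Ee^{\langle a,g\rangle}=e^{\|a\|^2/2}$ for fixed $a$. By Tonelli's theorem, independence of the errors and (A.1),

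$$\mathbb Ee^{\|H\varepsilon\|^2/(4\nu)}=\mathbb Ee^{\langle\varepsilon,Hg\rangle/\sqrt{2\nu}}\le\mathbb Ee^{\|Hg\|^2/4}=2^{d/2},$$

since $\|Hg\|^2\sim\chi_d^2$. □

*Proof of Theorem 2.1.* **Step 1.** Put $U=\operatorname{vec}(\hat B-B^*)$, $V=\hat\gamma-\gamma^*$ and $h=\mathbb XU+\mathbb ZV$. The matrices $\mathbb X^T\mathbb Z$ and $\sum_i z_i\otimes X_i$ have the same entries, differently arranged, so (2.1) says $\|\mathbb X^T\mathbb Z\|_F\le nc/2$. With Conditions 1 and 2, this gives

$$\|h\|^2\ge nc\big(\|U\|^2+\|V\|^2-\|U\|\|V\|\big)\ge\frac{nc}2\big(\|U\|^2+\|V\|^2\big). \tag{A.2}$$

This calculation is valid for arbitrary $U$ and $V$, so $W$ has rank $d$. Let $H$ be the orthogonal projection onto its column space, which contains $h$.

Bounding each nonzero singular value or absolute entry by the largest one gives $J(B^*,\gamma^*)\le\Lambda$. Since $J\ge0$, the comparison $F(\hat B,\hat\gamma)\le F(B^*,\gamma^*)$ yields $\|\varepsilon-h\|^2\le\|\varepsilon\|^2+2\Lambda$. Subtracting $\|\varepsilon-H\varepsilon\|^2$ from both sides leaves

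$$\|H\varepsilon-h\|^2\le\|H\varepsilon\|^2+2\Lambda.$$

Hence $\|h\|^2\le2\|H\varepsilon-h\|^2+2\|H\varepsilon\|^2\le4\|H\varepsilon\|^2+4\Lambda$. By (A.2),

$$\|U\|^2+\|V\|^2\le\frac{8\big(\|H\varepsilon\|^2+\Lambda\big)}{nc}. \tag{A.3}$$

**Step 2.** Lemma A.1 and Markov's inequality give

$$\mathbb P\big(\|H\varepsilon\|^2>2\nu(d+t)\big)\le2^{d/2}e^{-(d+t)/2}\le e^{-d/7-t/2},$$

because $(1-\log2)/2>1/7$. Together with (A.3), this proves (2.2).

Taking $t=0$ and using $cd\le\overline C_Xmq+\overline C_Zp$ gives (2.3). For consistency, take $t=\sqrt n$. Since $\Lambda\le4\sqrt n$ and $d/n\to0$, both the bound (2.2) and its failure probability tend to zero. □

### A.2. The two counterexamples

*Proof of Proposition 3.1.* Let $n=m=q=p=2$, $a=(-1,1)^T/\sqrt2$ and $b=(1,1)^T/\sqrt2$. Take

$$X_1=aa^T,\quad X_2=bb^T,\quad\mathbb Z=0,\quad y=(3,1)^T,\quad\lambda_1=\lambda_3=\lambda_4=1,\quad\lambda_2=\tfrac12.$$

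Entries of $2\times2$ matrices refer to the basis $(a,b)$; for example, $B_{12}=a^TBb$. We have

$$C\operatorname{vec}(B)=\sqrt2B^Ta,\qquad C^Tv=\operatorname{vec}(\sqrt2av^T),\qquad CC^T=2I.$$

**Step 1: the KKT point is unique.** Here $\lambda_2\|C\operatorname{vec}(B)\|_1=\max\{|B_{11}|,|B_{12}|\}\ge B_{11}$. Also $\|B\|_*\ge\operatorname{tr}B$, with equality exactly when $B$ is symmetric positive semidefinite. Therefore

$$F(B,\gamma)\ge\tfrac92+\tfrac12(B_{11}-1)^2+\tfrac12B_{22}^2+P(\gamma),$$

and the value $9/2$ is attained exactly at $(aa^T,0)$.

With $x_1=-\operatorname{vec}(B)$ and $x_2=-\gamma$, the KKT conditions are $r_1=r_2=r_3=0$ and

$$u=y-\mathbb X\operatorname{vec}(B),\quad x_3=C\operatorname{vec}(B),\quad D\in\partial\|B\|_*,\quad t\in\tfrac12\partial\|x_3\|_1,\quad w\in\partial P(\gamma).$$

They force $(B,\gamma)$ to minimize $F$. Their unique solution $\bar\theta$ is thus

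$$\bar u=(2,1)^T,\quad\bar t=-\bar v=a/\sqrt2,\quad\bar D=I,\quad\bar x_1=-\operatorname{vec}(aa^T),\quad\bar x_3=\sqrt2a,\quad\bar w=\bar x_2=0.$$

The iteration fixes $\bar\theta$. It is continuous, being composed of affine and proximal maps.

**Step 2: a recursion for the off-diagonal entries.** Write $x_1=\operatorname{vec}(\Xi)$ and

$$\omega=(D_{12},\ \Xi_{12},\ \Xi_{21},\ b^Tx_3).$$

This vector vanishes at $\bar\theta$. Consider one iteration from a point $\theta$ near $\bar\theta$ with $t=\bar t$. The $t$-step projects $x_3-v$, which is near $(-3/2,3/2)^T$, onto $[-1/2,1/2]^2$. Hence $t$ stays equal to $\bar t$.

Each $v$-step solves $3v=C(x_1+\operatorname{vec}(D)-\mathbb X^Tu)+x_3-\bar t$, so

$$3b^Tv=\sqrt2(\Xi_{12}+D_{12})+b^Tx_3. \tag{A.4}$$

The $D$-step projects $E=u_1aa^T+u_2bb^T+\sqrt2av^T-\Xi$ onto the spectral unit ball, and

$$E_{12}=\sqrt2\,b^Tv-\Xi_{12},\qquad E_{21}=-\Xi_{21}. \tag{A.5}$$

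For any $2\times2$ matrix $E$, let $E_-$ be its symmetric trace-free part, $E_+=E-E_-$ and $\rho_\pm=\|E_\pm\|_2$. Direct calculation gives $\|E\|_F^2=2\rho_+^2+2\rho_-^2$ and $\det E=\rho_+^2-\rho_-^2$, whence $\|E\|_2=\rho_++\rho_-$. The projection is consequently

$$D=f_+E_++f_-E_-, \tag{A.6}$$

where $(f_+\rho_+,f_-\rho_-)$ is the projection of $(\rho_+,\rho_-)$ onto the $L_1$ unit ball. At $\bar\theta$ we have $E=\operatorname{diag}(2,1)$ and $(\rho_+,\rho_-)=(3/2,1/2)$. Thus $(f_+,f_-)$ is continuous near $\bar\theta$ and equals $(2/3,0)$ at $\bar\theta$.

Finally, using the new $v$ and $D$, the multiplier step adds $D_{12}-\sqrt2\,b^Tv$, $D_{21}$ and $-b^Tv$ to the last three coordinates of $\omega$. By (A.4)–(A.6), the iteration maps $\omega$ to $L(\theta)\omega$, where the matrix $L(\theta)$ is a continuous function of $(f_+,f_-)$.

The matrix $\bar L=L(\bar\theta)$ fixes $(0,1,1,-\sqrt2)$. Indeed, for this vector $b^Tv=0$ and $E_{12}=E_{21}$. Since $f_-=0$, the new $D_{12}$ and $D_{21}$ vanish, and so does the new $b^Tv$.

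**Step 3: convergence cannot always be linear.** We use a standard invariant cone argument. Split $\mathbb R^4=S_1\oplus S_2$ into the $\bar L$-invariant subspaces belonging to eigenvalues of modulus at least 1 and less than 1, respectively. Step 2 shows that $S_1\ne\{0\}$. Choose $0<r<r'<1$ and norms on these subspaces such that

$$|\bar L\omega_1|\ge r'|\omega_1|\quad(\omega_1\in S_1),\qquad|\bar L\omega_2|\le r|\omega_2|\quad(\omega_2\in S_2).$$

Put $|\omega_1+\omega_2|=\max\{|\omega_1|,|\omega_2|\}$.

Suppose that every sequence satisfies (3.1), with $\mu<1$ allowed to depend on the initial point. By continuity of the first iteration and (3.1), a sequence starting sufficiently close to $\bar\theta$ stays in any prescribed neighborhood of it. We can therefore choose $\theta^0$ with $t^0=\bar t$ and $0\ne\omega^0\in S_1$ such that, for all $j$, Step 2 applies and $|L(\theta^j)-\bar L|\le(r'-r)/2$ in operator norm.

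If $|\omega_2^j|\le|\omega_1^j|$, then

$$|\omega_1^{j+1}|\ge\frac{r+r'}2|\omega_1^j|\ge|\omega_2^{j+1}|.$$

By induction, $|\omega^j|=|\omega_1^j|>0$ for all $j$. Since $\theta^j\to\bar\theta$, it follows that

$$\omega_1^{j+1}=\bar L\omega_1^j+o(|\omega_1^j|).$$

For each $\rho<1$, there is a norm on $S_1$ in which $\bar L$ multiplies lengths by at least $\rho$. Equivalence of norms now gives $\liminf_j|\omega_1^j|^{1/j}\ge1$. But (3.1) gives $|\omega^j|=O(\mu^{j/2})$, a contradiction. □

*Proof of Proposition 3.2.* Take $B^*=0$, $\gamma^*=0$ and all $\lambda_l=1$. Then $\Lambda=0$, $K_i=1/4$, and the responses are fair coins independent of the design. Let the entries of $W$ be independent and uniform on $\{-s,s\}$. By homogeneity, $k=\kappa s^2$ with $\kappa$ independent of $s$ and $n$. The predictors are bounded, so a finite $\sigma_0$ exists.

Fix $s$ and let $n\to\infty$. Then $W^TW/n\to s^2I$. With probability tending to one, the hypotheses hold with $c=s^2/8$, and $\|W^TW\|_2\le2ns^2$. For $\hat\beta=(\operatorname{vec}(\hat B),\hat\gamma)$, inequality (3.2) reads

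$$\|\hat\beta\|\le32\kappa\sqrt{d/n}.$$

On this event, the gradient of the logistic loss is Lipschitz with constant $ns^2/2$. By optimality, its norm at $\hat\beta$ is at most the Lipschitz constant $\ell$ of $J$, which does not depend on $n$. Its value at zero is $-W^T(y-\frac12\mathbf 1)$. Hence (3.2) implies

$$n^{-1/2}\big\|W^T(y-\tfrac12\mathbf 1)\big\|\le16\kappa s^2\sqrt d+\ell/\sqrt n.$$

By the central limit theorem, the left-hand side converges in distribution to $s\|g\|/2$, where $g\sim N(0,I_d)$. The upper limit of the probability of (3.2) is therefore at most $\mathbb P(\|g\|\le32\kappa s\sqrt d)$. Choose $s$ so that this is less than $\eta$, and then take $n$ large. □
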